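# MODERATE DEVIATIONS FOR LEAST SQUARES WITH SQUARE-INTEGRABLE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least squares estimator in the $\mathbb R^d$-valued model $X_n=\theta^t\phi_n+\epsilon_n$, whose regressors are i.i.d. with a finite, invertible second moment matrix. We prove that

1) for a white noise with invertible covariance $\Gamma$, independent of the regressors, the moderate deviations principle with the rate predicted by the central limit theorem holds for all such regressors and all speeds if and only if $\mathbb E\exp(c\,\epsilon^t\Gamma^{-1}\epsilon)<\infty$ for every $c<1/4$;

2) for nondegenerate, possibly heteroscedastic noises that are generalized Gaussian given the regressors, an upper bound holds with an explicit rate, which need not be convex. The matching lower bound holds if the regressors are heavy-tailed in all directions, relative to the speed, and the log-Laplace transform of the noise is asymptotically quadratic.

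The first result disproves Corollary 1 of Worms (1999) and gives its sharp form for white noises. For regressors with polynomial or Weibull tails, we also describe the transition between the two rates.

**Keywords:** Moderate Deviations, Least Squares Estimator, Heavy Tails, Leverage Points.

**AMS Subject Classification:** 60F10; 62J05.

## 1 Introduction

- We ask how far the moderate deviations principle (MDP) of Worms [Wor99] for regression models can be extended when the regressors are i.i.d. The model is
$$X_j=\theta^t\phi_j+\epsilon_j\qquad(\phi_j\in\mathbb R^\delta,\ \epsilon_j\in\mathbb R^d,\ j\ge1).\tag{1}$$
Given a speed $(a_n)$, the least squares estimator (LSE) and its normalized error are defined by
$$C_n=\sum_{j=1}^n\phi_j\phi_j^t,\quad Q_n=\mathrm{Id}+C_n,\quad \hat\theta_n=Q_n^{-1}\sum_{j=1}^n\phi_jX_j^t,\quad U_n=\sqrt{\frac n{a_n}}\,(\hat\theta_n-\theta).\tag{2}$$
Theorem 3 of [Wor99] gives a large deviations principle (LDP) for $(U_n)$ with the quadratic rate of the central limit theorem. We call this conclusion the *classical MDP*. Besides assumptions on the noise and an exponential Lindeberg condition, that theorem requires, for an invertible matrix $C$,
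$$\lim\frac1{a_n}\log\mathbb P\big[\|C_n/n-C\|>r\big]=-\infty\qquad(\forall r>0).\tag{C1}$$
Its Corollary 1 asserts that the theorem applies to any i.i.d. square-integrable regressors independent of the noise.

- Square integrability does not imply (C1), and the corollary is false. Take Student regressors, the noise $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,9)$, and $a_n/\log n\to\infty$. Then an LDP with a quadratic rate holds, but the noise variance $9/5$ is replaced by $45/16$.

  The conclusion of the corollary does survive for many noises. Theorem 3 identifies the white ones exactly. Theorem 4 shows, for homoscedastic noises with a "tail covariance" $H$, that (C1) is superfluous if $H\preceq2\Gamma$ and necessary otherwise. Both rest on Theorem 1, which gives the best upper bound that does not depend on the tails of the regressors. Theorem 2 locates the speed at which the rate changes.

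- The factor 2 has a simple explanation. Let $\delta=d=C=1$, and suppose that one regressor has size $\sqrt{Dn}$. The ordinary observations contribute to the error through the variance $\Gamma$ of the noise. The exceptional one contributes through its far tail, which we suppose to resemble that of $\mathcal N(0,H)$. The effective variance is then
$$\frac{\Gamma+HD}{(1+D)^2},\tag{3}$$
and this exceeds $\Gamma$ for some $D>0$ exactly when $H>2\Gamma$.

**Notations:**

∗ $\mathcal M$ is the space of $\delta\times d$ matrices. Matrices carry the scalar product $\langle U,V\rangle=\operatorname{Tr}(U^tV)$ and its norm. The order of positive semidefinite matrices is written $\preceq$.

∗ A *speed* is a nondecreasing sequence $a_n\to\infty$ with $a_n=o(n)$. We set
$$b_n=\sqrt{n/a_n},\qquad P_n=nQ_n^{-1},\qquad M_n=\sum_{j=1}^n\phi_j\epsilon_j^t,$$
so that $U_n=b_nQ_n^{-1}(M_n-\theta)$.

∗ Rates have compact level sets. An *upper LDP* is the bound for closed sets, and a *lower LDP* is the bound for open sets. Numbers $p_n$, or events of probability $p_n$, are *negligible* if $a_n^{-1}\log p_n\to-\infty$.

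## 2 Statement of the results for general noises

### 2.1 Introduction

**a) Moderate deviations by linearization.** For i.i.d. sums, the speeds at which the MDP holds are determined by the tails of the summands ([Led92], [EicLow03]). MDPs for estimators are usually transferred from such sums, or from martingales, by linearization ([Wor99], [Arc02], [GaoZha11]). That route is closed here: with polynomial tails and $a_n/\log n\to\infty$, condition (C1) fails and $M_n$ does not satisfy the usual MDP.

**b) Heavy-tailed regressors.** Shao [Sha97] showed that self-normalization can remove exponential moment assumptions from an MDP. For the LSE, it is known that deviation inequalities need only the lower tail of $C_n$; see [BerTou08, Section 5.1] and [Oli16]. These inequalities do not identify the rate. For independent Gaussian noise, the error is conditionally Gaussian, and its quantiles are studied in [ElhMadErd24]. Heavy-tailed noises at a fixed sample size are treated in [MikVri13]. To our knowledge, neither the rate $J_H$ below nor the threshold $2\Gamma$ has appeared before.

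Our proofs use two classical ideas: large deviations for mixtures ([DinZab92], [Big04]), and the principle that a heavy-tailed sum deviates through a few large terms [Nag79].

### 2.2 Preliminary definitions

- **The design.** We always assume:

  **(D)** The $\phi_j$ are i.i.d., $\mathbb E\|\phi\|^2<\infty$, and $C=\mathbb E[\phi\phi^t]$ is invertible.

  For an open ball $O\subset\mathbb R^\delta$, put $p_n(O)=n\,\mathbb P[\phi/\sqrt n\in O\cup(-O)]$. The design is *heavy at speed* $(a_n)$ if $\liminf a_n^{-1}\log p_n(O)\ge0$ for every $O$.

- **The noise.** Let $\mathcal G_j$ be generated by the whole design and by $\epsilon_1,\dots,\epsilon_j$. Set $\psi_j(v)=\log\mathbb E[e^{\langle v,\epsilon_j\rangle}\mid\mathcal G_{j-1}]$. Our generalized Gaussian assumption is:

  **(N)** For some positive definite $L$ and some function $\Gamma(\cdot)$, and for all $j$ and $v$,
$$\psi_j(v)\le\tfrac12v^tLv,\qquad \mathbb E[\epsilon_j\epsilon_j^t\mid\mathcal G_{j-1}]=\Gamma(\phi_j).$$
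  Moreover, the operator $\Sigma\Lambda=\mathbb E[\phi\phi^t\Lambda\,\Gamma(\phi)]$ on $\mathcal M$ is positive definite.

  Under (N) the noise is conditionally centered, $\psi_j\ge0$, and $\Gamma(\phi)\preceq L$. The noise is *homoscedastic* if $\Gamma(\cdot)$ is a constant $\Gamma$; then $\Sigma\Lambda=C\Lambda\Gamma$. The noises for which [Wor99, Corollary 1] asserts the classical MDP are of this kind.

- **Tail covariance.** For a $d\times d$ matrix $H\succeq0$, we consider two conditions.

  **(T$_H^+$)** For each $\eta>0$ there is a constant $K_\eta$ such that, almost surely, whenever $\|\phi_j\|\ge K_\eta$,
$$\psi_j(v)-\tfrac12v^tHv\le\eta\|v\|^2+K_\eta\qquad(\forall v\in\mathbb R^d).$$

  **(T$_H$)** The same holds with the absolute value of the left side.

  Under (N), condition (T$_L^+$) always holds, and bounded noises satisfy (T$_0$). A finite mixture of centered Gaussian laws satisfies (T$_H$) if one of its covariances, $H$, dominates the others.

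- **The rates.** For $U\in\mathcal M$, let $f_U(\Lambda)=\langle\Lambda,CU\rangle-\frac12\langle\Lambda,\Sigma\Lambda\rangle$, and
$$I(U)=\max_{\Lambda\in\mathcal M}f_U(\Lambda),\qquad J_H(U)=\sup\big\{f_U(UB):\ B\in\mathbb R^{d\times d},\ BHB^t\preceq B+B^t\big\}.\tag{4}$$
  The classical rate is $I$. In the homoscedastic case it equals $\frac12\operatorname{Tr}(U^tCU\Gamma^{-1})$.

  Let $\mathcal P=\{P:0\preceq P\preceq C^{-1}\}$. This compact set is the closure of $\{(C+D)^{-1}:D\succeq0\}$. For a symmetric matrix $P$, define
$$S_PV=P\,\Sigma(PV)+(P-PCP)VH,\qquad I_P(U)=\sup_{V\in\mathcal M}\big\{\langle V,U\rangle-\tfrac12\langle V,S_PV\rangle\big\}.\tag{5}$$
  The operator $S_P$ is the matrix form of (3). It is self-adjoint, and nonnegative for $P\in\mathcal P$. Note that $I_{C^{-1}}=I$ for every $H$, and that $I_P(U)$ is lower semicontinuous in $(P,U,H)$.

### 2.3 Statement of the results

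**Proposition 1.** *Assume (D) and (N), and let $H\succeq0$.*

*a) $J_H=\min_{P\in\mathcal P}I_P$.*

*b) $J_H=I$ if and only if there is a symmetric matrix $\bar\Gamma$ such that $\Sigma\Lambda=C\Lambda\bar\Gamma$ for all $\Lambda$, and $H\preceq2\bar\Gamma$.*

**Theorem 1.** *Assume (D) and (N), and fix a speed $(a_n)$.*

*a) $(U_n)$ satisfies the lower LDP with rate $I$. Under (T$_H^+$), it satisfies the upper LDP with rate $J_H$.*

*b) Under (C1), the classical MDP holds.*

*c) Under (T$_H$), if $(P_n)$ satisfies an LDP with speed $(a_n)$ and rate $A$, then $(U_n)$ satisfies the LDP with rate*
$$U\mapsto\min_{P\in\mathcal P}\{A(P)+I_P(U)\}.\tag{6}$$

*d) Under (T$_H$), if the design is heavy at speed $(a_n)$, then $(U_n)$ satisfies the full LDP with rate $J_H$.*

For the next result, $\phi$ has a density $g$ with one of two behaviours as $\|x\|\to\infty$. Each comes with a critical speed $w_n$ and a cost $A_0$ on $\mathcal P$.

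- *Polynomial case:* $\log g(x)\sim-(\delta+\nu)\log\|x\|$ with $\nu>2$. Set $w_n=(\frac\nu2-1)\log n$ and $A_0(P)=\operatorname{rank}(C^{-1}-P)$.
- *Weibull case:* $\log g(x)\sim-\|x\|^\rho$ with $0<\rho<2$. Set $w_n=n^{\rho/2}$ and $A_0(P)=\operatorname{Tr}[(P^{-1}-C)^{\rho/2}]$, with $A_0(P)=\infty$ if $P$ is singular.

**Theorem 2.** *Assume (D), (N), (T$_H$) and one of these two cases. If $w_n/a_n\to\gamma\in[0,\infty]$, then $(U_n)$ satisfies the LDP with speed $(a_n)$ and rate*
$$I\ \text{ if }\gamma=\infty,\qquad\min_{P\in\mathcal P}\{\gamma A_0(P)+I_P\}\ \text{ if }0<\gamma<\infty,\qquad J_H\ \text{ if }\gamma=0.$$

When $d=1$, the operator $\Sigma$ is a $\delta\times\delta$ matrix, and (4) reads
$$J_H(u)=\max_{b\ge0,\ bH\le2}\Big\{b\,u^tCu-\frac{b^2}2\,u^t\Sigma u\Big\}.\tag{7}$$

**Example 1 (a counterexample to [Wor99, Corollary 1]).** Let the design be Student with $\nu>2$ degrees of freedom. Let the noise be white, independent of the design, with law $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,9)$. It meets all the noise assumptions of [Wor99], with $\Gamma=9/5$ and $L=9$, and it satisfies (T$_9$). With $q=u^tCu$, Theorem 2 gives the following rates.

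| speed | rate |
|---|---|
| $a_n=o(\log n)$ | $\frac5{18}q$ (classical) |
| $a_n=\log n$ | $\min\{\frac5{18}q,\ \frac\nu2-1+\frac8{45}q\}$ |
| $a_n/\log n\to\infty$ | $\frac8{45}q$ |

For the middle line, rank one is enough to attain $J_9(u)$. Take $P=(C+xx^t)^{-1}$, with $x$ proportional to $Cu$ and $x^tC^{-1}x=3/5$. Then $I_P(u)=q/(2v)$, where $v=45/16$ is the value of (3) at $D=3/5$.

**Example 2 (bounded noise).** Let $\epsilon_j=\sigma(\phi_j)\xi_j$, where $\sigma$ is bounded and positive, and the $\xi_j$ are i.i.d. symmetric signs independent of the design. For a heavy design the rate is
$$J_0(u)=\frac{(u^tCu)^2}{2\,u^t\Sigma u}\quad(u\ne0),\qquad\text{whereas}\qquad I(u)=\tfrac12u^tC\Sigma^{-1}Cu .$$
Thus the "sandwich" covariance $C^{-1}\Sigma C^{-1}$ gives the correct rate only if $\Sigma$ is proportional to $C$. If $C=\mathrm{Id}$ and $\Sigma=\operatorname{diag}(s_1,s_2)$ with $s_1>2s_2$, then $z\mapsto J_0(z,1)$ has a strict local maximum at $0$, so the rate is not convex.

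## 3 Statement of the results on the classical rate

The first criterion needs neither (N) nor any regularity of the tail of the noise.

**Theorem 3.** *Let $(\epsilon_j)$ be i.i.d., centered, with invertible covariance $\Gamma$, and independent of the design. For any $\delta$, $d$ and $\theta$, the following are equivalent.*

*(i) The classical MDP holds for every design satisfying (D) and every speed.*

*(ii) The upper LDP with rate $I$ holds for one design in the polynomial case and one speed $a_n=n^\kappa$, $0<\kappa<1$.*

*(iii) $\mathbb E\exp(c\,\epsilon^t\Gamma^{-1}\epsilon)<\infty$ for every $c<1/4$.*

The second criterion concerns a single design and a single speed.

**Theorem 4.** *Assume (D), (N) and (T$_H$), with a homoscedastic noise of covariance $\Gamma$, and fix a speed. The classical MDP holds if and only if $H\preceq2\Gamma$ or (C1) holds at that speed.*

**Remark 1.** No speed is slow enough to restore the corollary. Given $(a_n)$, choose increasing integers $n_k$ with $a_{n_k}\ge k$. Let $\delta=1$ and $\mathbb P[\phi^2=2n_k]=2^{-k-1}/n_k$ for $k\ge1$, with the remaining mass at $0$. Then $C=1$ and $\mathbb P[C_{n_k}\ge2n_k]\ge2^{-k-2}$, so (C1) fails. By Theorem 4, so does the classical MDP for the noise of Example 1.

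**Remark 2.** The other two assertions contained in the corollary are true. The case of Gaussian white noise follows from Theorem 3. The upper LDP with rate $\frac12\operatorname{Tr}(U^tCUL^{-1})$ follows from Theorem 1a), on taking $H=L$ and $B=L^{-1}$ in (4).

## 4 Proof of proposition 1

### 4.1 Proof of a)

Put $\tilde J=\min_{\mathcal P}I_P$ and $R_U(\Lambda)=U\Lambda^t+\Lambda U^t-\Lambda H\Lambda^t$. If $P=(C+D)^{-1}$ with $D\succeq0$, then $P-PCP=PDP$. Substituting $V=(C+D)\Lambda$ in (5) gives
$$I_P(U)=\sup_\Lambda\big\{f_U(\Lambda)+\tfrac12\langle D,R_U(\Lambda)\rangle\big\}.\tag{8}$$

- **The inequality $\tilde J\ge J_H$.** If $B$ is admissible in (4), then $R_U(UB)=U(B+B^t-BHB^t)U^t\succeq0$. By (8), $I_P\ge J_H$ for every invertible $P\in\mathcal P$.

  Let $P$ be singular, with $I_P(U)<\infty$. Then $U=S_PV$ for some $V$, and $I_P(U)=\frac12\langle V,S_PV\rangle$. Take invertible $P_k\to P$ in $\mathcal P$. As $J_H$ is lower semicontinuous,
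$$J_H(U)\le\liminf J_H(S_{P_k}V)\le\lim\tfrac12\langle V,S_{P_k}V\rangle=I_P(U).$$

- **The converse for invertible $H$.** Write $R_-\succeq0$ for the negative part of a symmetric matrix $R$. The function $\|R_-\|^2$ is the squared distance to the positive semidefinite cone, so it is differentiable with gradient $-2R_-$.

  Let $\Lambda_k$ maximize $f_U(\Lambda)-\frac k4\|R_U(\Lambda)_-\|^2$, and set $D_k=kR_U(\Lambda_k)_-$. The first order condition says that $\Lambda_k$ is a critical point of the concave function in (8), with $D=D_k$. Hence
$$\tilde J(U)\le f_U(\Lambda_k)+\tfrac12\langle D_k,R_U(\Lambda_k)\rangle\le f_U(\Lambda_k).$$
  Comparison with $\Lambda=0$ gives $f_U(\Lambda_k)\ge\frac k4\|R_U(\Lambda_k)_-\|^2$. So $(\Lambda_k)$ is bounded, and any limit point $\Lambda$ satisfies $R_U(\Lambda)\succeq0$ and $\tilde J(U)\le f_U(\Lambda)$.

  Set $Y=UH^{-1/2}$ and $Z=\Lambda H^{1/2}-Y$. Then $YY^t-ZZ^t=R_U(\Lambda)\succeq0$, so $Y^tx\mapsto Z^tx$ is a well defined contraction. Thus $Z=YW$ with $WW^t\preceq\mathrm{Id}$ (this is Douglas's lemma [Dou66]). Therefore $\Lambda=UB$ with $B=H^{-1/2}(\mathrm{Id}+W)H^{-1/2}$, and
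$$B+B^t-BHB^t=H^{-1/2}(\mathrm{Id}-WW^t)H^{-1/2}\succeq0 .$$
  This proves $\tilde J(U)\le J_H(U)$.

- **Singular $H$.** Apply the above to $H_k=H+\mathrm{Id}/k$, and let $P_k$ be a corresponding minimizer. We have $J_{H_k}\le J_H$ by (4). By lower semicontinuity in $(P,H)$, any limit point $P$ of $(P_k)$ satisfies $I_P(U)\le J_H(U)$. $\square$

### 4.2 Proof of b)

If $\bar\Gamma$ exists, it is positive definite. Then $B=\bar\Gamma^{-1}$ is admissible in (4), and $UB$ maximizes $f_U$. So $J_H=I$.

Conversely, suppose that $J_H=I$, and put $\mathcal K\Lambda=C^{-1}\Sigma\Lambda$. For $U=\mathcal K\Lambda$, the strictly concave quadratic function $f_U$ is maximal at $\Lambda$. Hence $\Lambda$ is a limit of matrices $UB$ with $B$ admissible, and $R_U(\Lambda)\succeq0$. In other words,
$$2\langle(\mathcal K\Lambda)^tx,\Lambda^tx\rangle\ge\langle\Lambda^tx,H\Lambda^tx\rangle\ge0\qquad(\forall\Lambda\in\mathcal M,\ x\in\mathbb R^\delta).\tag{9}$$
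Suppose that $\Lambda^tx=0$. Apply (9) to $\Lambda+s\Lambda'$, with $\Lambda'$ arbitrary, and let $s\to0$ from both sides. This gives $(\mathcal K\Lambda)^tx=0$.

Consequently, for each $z\ne0$ there is a matrix $\Gamma_z$ such that $\mathcal K(ze^t)=ze^t\Gamma_z$ for all $e\in\mathbb R^d$. Linearity in $z$ forces $\Gamma_z$ to be a constant $\bar\Gamma$. Thus $\Sigma\Lambda=C\Lambda\bar\Gamma$, and $\bar\Gamma$ is symmetric because $\Sigma$ is self-adjoint. Now (9) says that $H\preceq2\bar\Gamma$. $\square$

## 5 Proof of theorem 1

### 5.1 A decomposition of the design

**Lemma 1.** *There are numbers $k_n\to\infty$ with $k_n\le\sqrt{b_n}$, and events $G_n\in\mathcal G_0$ with negligible complements, with the following property. Let $\mathcal L_n=\{j\le n:\|\phi_j\|>b_n/k_n\}$. On $G_n$, for every entry $F(x)$ of $xx^t$ or of $xx^t\otimes\Gamma(x)$,*
$$\#\mathcal L_n\le\frac{a_n}{k_n},\qquad\Big|\frac1n\sum_{j\le n,\ j\notin\mathcal L_n}F(\phi_j)-\mathbb EF(\phi)\Big|\le\frac1{k_n}.$$

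*Proof:* First replace $k_n$ by a fixed $k$, and let $Y_j=F(\phi_j)\mathbb I_{\{\|\phi_j\|\le b_n/k\}}$. As $|F(\phi)|$ is at most a constant times $\|\phi\|^2$, the variables $Y_j/b_n^2$ are uniformly bounded. For each $\lambda\in\mathbb R$,
$$\frac1{a_n}\log\mathbb E\exp\Big(\frac{\lambda a_n}n\sum_{j\le n}Y_j\Big)=b_n^2\log\mathbb Ee^{\lambda Y_1/b_n^2}\le\lambda\,\mathbb EY_1+O\big(\mathbb E[Y_1^2/b_n^2]\big).$$
By dominated convergence, the right side tends to $\lambda\,\mathbb EF(\phi)$. Also, for $\lambda>0$,
$$\frac1{a_n}\log\mathbb Ee^{\lambda\#\mathcal L_n}\le(e^\lambda-1)\,b_n^2\,\mathbb P[\|\phi\|>b_n/k]\to0 .$$
Since $\lambda$ is arbitrary, Markov's inequality shows that the stated bounds fail with probability at most $e^{-ka_n}$ once $n$ is large enough. It remains to let $k=k_n$ grow slowly enough. $\square$

From now on, $o(1)$ and $O(1)$ denote deterministic bounds valid on $G_n$. Set $D_n=\frac1n\sum_{j\in\mathcal L_n}\phi_j\phi_j^t\succeq0$. On $G_n$ we have $P_n^{-1}=C+D_n+o(1)$. However large $D_n$ may be, it follows that $P_n=O(1)$ and
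$$P_n=(C+D_n)^{-1}+o(1),\qquad P_nD_nP_n=P_n-P_nCP_n+o(1).\tag{10}$$
In particular, $P_n$ is within $o(1)$ of $\mathcal P$.

### 5.2 Conditional estimates

**Lemma 2.** *Under (T$_H^+$), almost surely on $G_n$ and uniformly for bounded $V\in\mathcal M$,*
$$\frac1{a_n}\log\mathbb E\big[e^{a_n\langle V,U_n\rangle}\mid\mathcal G_0\big]\le\tfrac12\langle V,S_{P_n}V\rangle+o(1).\tag{11}$$
*The reverse inequality holds under (T$_H$). With $H=0$, the reverse inequality needs only (N).*

*Proof:* Put $\Lambda=P_nV$ and $v_j=\Lambda^t\phi_j/b_n$. These are $\mathcal G_0$-measurable, and
$$a_n\langle V,U_n\rangle=\sum_{j\le n}\langle v_j,\epsilon_j\rangle-\frac{\langle\Lambda,\theta\rangle}{b_n},\qquad\mathbb E\Big[\exp\sum_{j\le n}\big(\langle v_j,\epsilon_j\rangle-\psi_j(v_j)\big)\,\Big|\,\mathcal G_0\Big]=1 .$$
It is therefore enough to estimate $a_n^{-1}\sum_j\psi_j(v_j)$. Since $C_n\preceq Q_n$,
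$$\frac1{a_n}\sum_{j\le n}\|v_j\|^2=\langle V,P_n(C_n/n)P_nV\rangle\le\langle V,P_nV\rangle=O(1).$$

For $j\notin\mathcal L_n$ we have $\|v_j\|=O(1/k_n)$. By (N), the third derivatives of $\psi_j$ are bounded on the unit ball by a constant depending only on $L$. Taylor's formula and Lemma 1 give
$$\frac1{a_n}\sum_{j\notin\mathcal L_n}\psi_j(v_j)=\frac1{2n}\sum_{j\notin\mathcal L_n}\phi_j^t\Lambda\Gamma(\phi_j)\Lambda^t\phi_j+o(1)=\tfrac12\langle\Lambda,\Sigma\Lambda\rangle+o(1).$$

For $j\in\mathcal L_n$ we have $\|\phi_j\|>\sqrt{b_n}\ge K_\eta$ when $n$ is large. So (T$_H^+$) gives
$$\frac1{a_n}\sum_{j\in\mathcal L_n}\psi_j(v_j)\le\tfrac12\langle V,P_nD_nP_nVH\rangle+O(\eta)+\frac{K_\eta}{k_n}.$$
As $\eta$ is arbitrary, (11) follows from (10). For the reverse inequalities, use (T$_H$), or $\psi_j\ge0$, in the last display. $\square$

We work with a regular conditional distribution given $\mathcal G_0$. By continuity in $V$, a single null set serves for all $V$ in Lemma 2.

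**Lemma 3.** *Let $P\in\mathcal P$ and $U\in\mathcal M$. The following bounds hold almost surely on $G_n\cap\{P_n\in N\}$, for large $n$.*

*a) Assume (T$_H^+$), and let $m<I_P(U)$. There are open neighbourhoods $N$ of $P$ and $O$ of $U$ such that $\mathbb P[U_n\in O\mid\mathcal G_0]\le e^{-ma_n}$.*

*b) Assume (T$_H$) or $P=C^{-1}$. Let $m>I_P(U)$, and let $O$ be an open neighbourhood of $U$. There is a neighbourhood $N$ of $P$ such that $\mathbb P[U_n\in O\mid\mathcal G_0]\ge e^{-ma_n}$.*

*Proof:* a) Choose $V$ with $\langle V,U\rangle-\frac12\langle V,S_PV\rangle>m$, and apply Markov's inequality and (11).

b) Suppose not. Then there are $n_i\to\infty$ and realizations of the design in $G_{n_i}$ for which Lemma 2 holds, $P_{n_i}\to P$, and the bound fails. For the corresponding conditional laws of $U_{n_i}$, the left side of (11) converges to $\frac12\langle V,S_PV\rangle$ for every $V$. When $P=C^{-1}$, this follows by using $H=L$ for the upper estimate and $H=0$ for the lower one.

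The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem [DemZei, Theorem 2.3.6], these laws satisfy the LDP whose rate is its Legendre transform $I_P$. This contradicts $m>I_P(U)$. $\square$

### 5.3 Proof of a), b) and c)

- **Lower bounds.** In the setting of Lemma 3b), every small enough neighbourhood $N$ of $P$ satisfies, for large $n$,
$$\mathbb P[P_n\in N,\ U_n\in O]\ge e^{-ma_n}\big(\mathbb P[P_n\in N]-\mathbb P[G_n^c]\big).\tag{12}$$
  This gives the lower bound in c). As $P_n\to C^{-1}$ in probability, it also gives the lower bounds in a) and b).

- **Upper bounds.** Assume (T$_H^+$), and let $A:\mathcal P\to[0,\infty]$ satisfy
$$\inf_{N\text{ open},\ N\ni P}\ \limsup\frac1{a_n}\log\mathbb P[P_n\in N]\le-A(P)\qquad(\forall P\in\mathcal P).$$
  For a), take $A=0$. For b), take $H=L$, $A(C^{-1})=0$, and $A=\infty$ elsewhere. For c), take the given rate.

  Let $F\subset\mathcal M$ be compact, and let $m<\inf_{\mathcal P\times F}\{A(P)+I_P(U)\}$. By Lemma 3a), each point of $\mathcal P\times F$ has an open neighbourhood $N\times O$ such that
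$$\limsup\frac1{a_n}\log\mathbb P[G_n,\ P_n\in N,\ U_n\in O]\le-m .$$
  Finitely many of these cover $\mathcal P\times F$. By (10), for large $n$ their union contains $(P_n,U_n)$ on $G_n\cap\{U_n\in F\}$. This proves the upper bound with rate (6) on compact sets.

  Apply (11) with $H=L$ to the vectors of a basis of $\mathcal M$ and their opposites. This shows that $(U_n)$ is exponentially tight, so the bound extends to closed sets.

Finally, (6) is lower semicontinuous because $\mathcal P$ is compact. Its level sets are bounded because $S_P$ is bounded on $\mathcal P$.

### 5.4 Proof of d)

Let $D\succeq0$ have spectral decomposition $\sum_{i=1}^kx_ix_i^t$, with nonzero orthogonal vectors $x_i$. Let $N$ be a neighbourhood of $(C+D)^{-1}$. We claim that, for small enough balls $O_i$ centered at $x_i$,
$$\mathbb P[P_n\in N]\ge(1-o(1))\prod_{i=1}^kp_n(O_i).\tag{13}$$
For distinct $j_1,\dots,j_k\le n$, consider the event on which:

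- $\phi_{j_i}/\sqrt n\in O_i\cup(-O_i)$ for each $i$;
- the other regressors have norm at most $\eta\sqrt n$, and their contribution to $C_n/n$ is within $\eta$ of $C$.

If $\eta$ and the balls are small and $n$ is large, these $n(n-1)\cdots(n-k+1)$ events are disjoint and contained in $\{P_n\in N\}$. The second condition is independent of the first, and its probability tends to $1$ by (D). This proves (13).

For a heavy design, (13) gives $\mathbb P[P_n\in N]=e^{-o(a_n)}$ for every open set $N$ that meets $\mathcal P$. Together with (10), this is the LDP for $(P_n)$ with rate $0$ on $\mathcal P$ and $\infty$ elsewhere. Part c) and Proposition 1a) complete the proof. $\square$

## 6 Proof of theorem 2

We show that $(P_n)$ satisfies the LDP with speed $(w_n)$ and rate $A_0$, extended by $\infty$ outside $\mathcal P$. The level sets of $A_0$ are compact, and $A_0$ vanishes only at $C^{-1}$. We use Lemma 1 with the speed $(w_n)$.

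- **Lower bound.** Let $O$ be a ball centered at $x\ne0$. Integrating the density shows that $\liminf w_n^{-1}\log p_n(O)$ is at least $-1$ in the polynomial case, and at least $-\|x\|^\rho$ in the Weibull case.

  For $P=(C+D)^{-1}$ and $D$ as in Section 5.4, we have $\operatorname{rank}(C^{-1}-P)=k$ and $\operatorname{Tr}D^{\rho/2}=\sum_i\|x_i\|^\rho$. So (13) gives the lower bound at invertible $P$. In the polynomial case, a singular $P$ is the limit as $s\downarrow0$ of the invertible matrices $(1-s)P+sC^{-1}$, which have the same cost.

For the upper bound, it suffices to prove that, for all $m,\eta>0$,
$$\limsup\frac1{w_n}\log\mathbb P\big[\operatorname{dist}(P_n,\{A_0\le m\})>\eta\big]\le-m.\tag{14}$$

- **Polynomial case.** Let $r>0$ and $k=\lfloor m\rfloor+1$. The probability that at least $k$ of the first $n$ regressors have norm above $r\sqrt n$ is at most
$$\big(n\,\mathbb P[\|\phi\|>r\sqrt n]\big)^k=e^{-(k+o(1))w_n}.$$
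  Outside this event, $D_n$ is within
$$Z_n=\frac1n\sum_{j\in\mathcal L_n}\|\phi_j\|^2\,\mathbb I_{\{\|\phi_j\|\le r\sqrt n\}}$$
  of a positive semidefinite matrix of rank at most $m$.

  The variable $Z_n$ is a sum of $n$ independent terms in $[0,r^2]$. As $\phi$ has a moment of order greater than $2$, for large $n$ we have $\mathbb EZ_n\le\mathbb E[\|\phi\|^2;\|\phi\|>\sqrt{b_n}]\le n^{-c}$, with $c>0$ independent of $r$. Chernoff's bound gives
$$\mathbb P[Z_n>\eta']\le(e\,n^{-c}/\eta')^{\eta'/r^2}.$$
  For any $\eta'>0$, this is $O(e^{-mw_n})$ if $r$ is small enough. The map $D\mapsto(C+D)^{-1}$ is Lipschitz on $\{D\succeq0\}$, so (14) follows from (10).

- **Weibull case.** McCarthy's inequality [McC67] states that $\operatorname{Tr}(D+D')^s\le\operatorname{Tr}D^s+\operatorname{Tr}D'^s$ for $D,D'\succeq0$ and $0<s\le1$. It gives $w_n\operatorname{Tr}D_n^{\rho/2}\le\sum_{j\in\mathcal L_n}\|\phi_j\|^\rho$. Hence, for $0<\lambda<1$,
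$$\mathbb E\exp\big(\lambda w_n\operatorname{Tr}D_n^{\rho/2}\big)\le\Big(1+\mathbb E\big[e^{\lambda\|\phi\|^\rho};\|\phi\|>\sqrt{b_n}\big]\Big)^n\to1,$$
  because $b_n$ is a positive power of $n$. Markov's inequality and (10) give (14) on letting $\lambda\uparrow1$.

We now return to the speed $(a_n)$. If $\gamma=\infty$, the LDP just proved implies (C1). If $0<\gamma<\infty$, then $(P_n)$ satisfies the LDP with rate $\gamma A_0$. If $\gamma=0$, the estimates on $p_n(O)$ show that the design is heavy. Parts b), c) and d) of Theorem 1 apply respectively. $\square$

## 7 Proof of theorem 3

Multiplying (1) by $\Gamma^{-1/2}$, we may assume that $\Gamma=\mathrm{Id}$. Let $c_0=\sup\{c\ge0:\mathbb Ee^{c\|\epsilon\|^2}<\infty\}$. For $0<c<c_0$, the inequality $\langle v,\epsilon\rangle\le\|v\|^2/(4c)+c\|\epsilon\|^2$ gives
$$\psi_j(v)\le\frac{\|v\|^2}{4c}+\log\mathbb Ee^{c\|\epsilon\|^2}.\tag{15}$$
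Since the noise is centered, (N) therefore holds whenever $c_0>0$.

- **(iii) implies (i).** Letting $c\uparrow1/4$ in (15) gives (T$_H^+$) with $H=2\,\mathrm{Id}$. Then $J_H=I$ by Proposition 1b), and Theorem 1a) is the classical MDP. Clearly (i) implies (ii).

- **(ii) implies (iii).** We may assume that $c_0<\infty$. Fix $c>c_0$. There are points $y_k$, with $r_k=\|y_k\|\to\infty$, such that
$$\mathbb P[\|\epsilon-y_k\|\le1]\ge e^{-cr_k^2}.$$
  Otherwise, covering $\mathbb R^d$ by unit balls centered on a lattice would give $\mathbb Ee^{c'\|\epsilon\|^2}<\infty$ for all $c'<c$. Passing to a subsequence, assume that $y_k/r_k\to y$. We work along $n=\lceil r_k^{2/\kappa}\rceil$, so that $a_n\sim r_k^2$.

  Separating the last observation gives
$$U_n=\Big(\frac{Q_{n-1}}n+\frac{\phi_n\phi_n^t}n\Big)^{-1}\Big(\frac{b_n}{b_{n-1}}\,\frac{Q_{n-1}}n\,U_{n-1}+\frac{\phi_n}{\sqrt n}\,\frac{\epsilon_n^t}{\sqrt{a_n}}\Big).$$
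  Fix $x\neq0$ and $\beta\ge0$. Put $s=x^tC^{-1}x$ and $W=\beta C^{-1}xy^t$. Consider three independent events:

  1. $(P_{n-1},U_{n-1})$ lies in a small neighbourhood of $(C^{-1},W)$;
  2. $\phi_n/\sqrt n$ lies in a small neighbourhood of $x$;
  3. $\|\epsilon_n-y_k\|\le1$.

  On their intersection, for large $k$, the error $U_n$ is as close as we wish to
$$U=(C+xx^t)^{-1}(CW+xy^t)=\frac{1+\beta}{1+s}\,C^{-1}xy^t .$$

  If $c_0>0$, the first event has probability at least $e^{-(I(W)+o(1))a_n}$, by (12). If $c_0=0$, we use only $\beta=0$. The first event then has probability tending to $1$, by the law of large numbers and $\mathbb E\|M_n\|^2=O(n)$. The second event has probability at least a negative power of $n$. The third has probability at least $e^{-(c+o(1))a_n}$.

  The upper LDP in (ii) therefore forces $I(U)\le I(W)+c$, that is,
$$\frac s2\left[\frac{(1+\beta)^2}{(1+s)^2}-\beta^2\right]\le c\qquad(\forall c>c_0).$$
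  Taking $\beta=0$ and $s=1$ gives $c_0\ge1/8$. In particular $c_0>0$, so every $\beta$ is allowed. Taking $\beta=1/(2s)$ now gives
$$c_0\ge\frac{2+3s}{8(1+s)^2}.$$
  Letting $s\downarrow0$, we obtain $c_0\ge1/4$. $\square$

## 8 Proof of theorem 4

Sufficiency follows from Theorem 1a), Theorem 1b) and Proposition 1b).

Conversely, assume the classical MDP, and suppose that $H\not\preceq2\Gamma$. We must prove (C1). Choose $e\in\mathbb R^d$ with $e^t\Gamma e=1$ and $h=e^tHe>2$. Set
$$\bar\phi_j=C^{-1/2}\phi_j,\qquad\Delta_n=\sum_{j\le n}(\bar\phi_j\bar\phi_j^t-\mathrm{Id}),$$
and let $\ell_n$ be the largest eigenvalue of $\Delta_n$. For $0<s<h/2-1$, put $q_s(n)=\mathbb P[sn\le\ell_n\le2sn]$.

- **The sequence $q_s(n)$ is negligible.** Suppose instead that $q_s(n)\ge e^{-Ka_n}$ infinitely often. Let $\mathcal P_s$ be the compact set of $P\in\mathcal P$ for which the least eigenvalue $\pi$ of $C^{1/2}PC^{1/2}$ lies in $[\frac1{1+2s},\frac1{1+s}]$. On $G_n\cap\{sn\le\ell_n\le2sn\}$, the matrix $P_n$ is within $o(1)$ of $\mathcal P_s$. By compactness, some $P\in\mathcal P_s$ satisfies
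$$\limsup\frac1{a_n}\log\mathbb P[P_n\in N]\ge-K$$
  for each of its neighbourhoods $N$.

  Comparing (12) with the classical upper bound gives $I\le K+I_P$. Both rates are homogeneous of degree two, so $I\le I_P$. Taking Legendre transforms, we get $\langle V,S_PV\rangle\le\langle V,S_{C^{-1}}V\rangle$ for all $V$.

  Let $z$ be a unit eigenvector for $\pi$, and take $V=C^{1/2}ze^t$. The inequality becomes $\pi^2+\pi(1-\pi)h\le1$, or equivalently
$$(1-\pi)\big(\pi(h-1)-1\big)\le0 .$$
  This is impossible, since $1>\pi\ge\frac1{1+2s}>\frac1{h-1}$.

- **A single large regressor is negligible.** For $j\le n$, consider the event on which
$$\tfrac54sn\le\|\bar\phi_j\|^2\le\tfrac74sn,\qquad\max_{i\le n,\ i\ne j}\|\bar\phi_i\|^2<sn,\qquad\|\Delta_n-\bar\phi_j\bar\phi_j^t\|\le\tfrac14sn .$$
  These $n$ events are disjoint, and each implies $sn\le\ell_n\le2sn$. The last two conditions do not involve $\phi_j$, and hold with probability tending to $1$. Hence, for large $n$,
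$$n\,\mathbb P\big[\tfrac54sn\le\|\bar\phi\|^2\le\tfrac74sn\big]\le2q_s(n).$$
  Apply this at $n_i=\lceil(5/4)^in\rceil$, $i\ge0$. For large $n$ the resulting intervals cover $[\frac54sn,\infty)$, so
$$n\,\mathbb P\big[\|\bar\phi\|^2\ge\tfrac54sn\big]\le2\sum_{i\ge0}(4/5)^iq_s(n_i)\le10\sup_{n'\ge n}q_s(n').$$
  The right side is negligible because $(a_n)$ is nondecreasing. As $s$ can be arbitrarily small, $n\,\mathbb P[\|\bar\phi\|^2>\eta n]$ is negligible for every $\eta>0$.

- **Proof of (C1).** We use a stopping argument of Ottaviani type. Let $\tau$ be the first $k$ with $\ell_k\ge\frac54sn$. If $\tau\le n$ and $\|\bar\phi_\tau\|^2\le sn/2$, then $\frac54sn\le\ell_\tau\le\frac74sn$.

  By the law of large numbers, $\max_{k\le n}\|\Delta_k\|/n\to0$ almost surely. So, for large $n$ and given the regressors up to $\tau$, we have $\|\Delta_n-\Delta_\tau\|\le sn/4$ with probability at least $1/2$. In that case $sn\le\ell_n\le2sn$. It follows that
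$$\mathbb P\big[\ell_n\ge\tfrac54sn\big]\le2q_s(n)+n\,\mathbb P\big[\|\bar\phi\|^2>sn/2\big],$$
  which is negligible for every small $s$.

  This controls the largest eigenvalue of $\Delta_n/n$. On $G_n$, the least eigenvalue is at least $-o(1)$, since $C_n/n=C+D_n+o(1)$. Thus (C1) holds. $\square$
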